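# Linearly-Constrained Entropy Maximization with Quadratic Cost: Reaching Quadratic Convergence in a Number of Operations That Depends Only on the Constraint Matrix

Claude

*Autonomous unpublished manuscript*

*Fang and Tsao gave a globally convergent, asymptotically quadratic algorithm for minimizing an entropy term plus a linear and a diagonal convex quadratic cost over Ax = b, x ≥ 0. We show that the work needed to reach quadratic convergence can be bounded in terms of A alone. Suppose that the problem is feasible and that a number K ≥ max{nκ(A), 10} is known, where n is the number of variables and κ(A) is the circuit imbalance of A. In the real-number model with exp and ln, O(n⁷ log K + n³ log log(1/ε)) operations identify the zero components of the optimum and give every other component to relative error ε. The bound is independent of the right-hand side, both costs and the entropy weight. For trip distribution it depends on n and ε only. We also prove that, in this model, neither the dependence on A nor the dependence on ε can be removed.*

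Gravity models, modal split models and matrix scaling are all instances of the following program, which was studied by FANG and TSAO [11].

**Program P$_\mu$:**

$$\text{Minimize}\quad \mu\sum_{j=1}^n x_j\ln x_j+c^Tx+\tfrac12x^TDx\qquad\text{subject to}\quad Ax=b,\ \ x\ge0 .$$

Here $\mu>0$, $A$ is a real $m\times n$ matrix with columns $a_j$ and $m\le n$, and $D$ is diagonal with entries $d_j\ge0$. The main result of [11] (Theorems 5 and 6 there) assumes a strictly positive feasible point and full row rank. It states that a curved search on the dual converges from any start, eventually at a quadratic rate. It does not bound the wait for that rate, and the constants may depend on all the data.

Other work gives quantitative guarantees of three kinds. The first concerns objective values or constraint residuals. POTRA and YE [17] combined a polynomial bound on the duality gap with eventual quadratic convergence. Polynomial bounds for maximum entropy problems appear in [3, 19], and fast matrix scaling methods in [1, 4]. These bounds involve the numerical data or the starting point. Second, for matrix scaling, LINIAL, SAMORODNITSKY and WIGDERSON [15] and DADUSH and RAMACHANDRAN [7] obtain error $\varepsilon$ in the row and column sums with work that is independent of the matrix entries and grows like $\log(1/\varepsilon)$. Third, without the entropy term, operation counts depending only on $A$ are known. They were found for linear programs by TARDOS [21] and VAVASIS and YE [22], for separable quadratic flows by VÉGH [23], and recently for separable quadratic programs with integer $A$ by CUI, LI and MIAO [5], following [12].

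We prove a theorem of the third kind for Program P$_\mu$. Assume only feasibility and a known bound $K\ge\max\{n\kappa(A),10\}$, and count exp and ln as single operations. Then $O(n^7\log K)$ operations give the support of the optimum $x^*$ and a starting point whose Newton iterates satisfy

$$\bigl|\ln\bigl(x_j^{(k)}/x_j^*\bigr)\bigr|\le 2^{-2^k}\qquad\text{whenever }x_j^*>0 .$$

Nothing in this statement depends on $b$, $c$, $D$ or $\mu$. We know of no earlier bound of this form, even for $D=0$. Some dependence on $A$ is unavoidable: we show that, for a single constraint in three variables, no fixed number of operations finds all components within a constant factor. This contrasts with linear programming, for which a strongly polynomial algorithm has been announced [20].

Our outer scheme reveals one coordinate at a time, as in [23] and [5]. The use of a trial point and a two-sided scale estimate parallels [5]. Proximity arguments by circuits go back to [14] and earlier, and fixing variables after approximate solves follows [6, 21]. The new difficulty is that knowing the support does not determine the solution. The magnitude of every component must be found, however small it is. We estimate the next magnitude from equations of the form $\ln\nu+\rho\nu=\pi$, and we then replace one logarithm by a tangent line with an error that does not depend on the data.

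Section 1 fixes the notion of accuracy and the tools. Section 2 studies the tangent approximations and finds a uniform region of quadratic convergence. Section 3 shows how to reach that region. Section 4 treats transportation models, Section 5 proves the impossibility result, and Section 6 concludes.

## 1. COMPONENTWISE ACCURACY AND THE CIRCUIT IMBALANCE

Consider a trip table with two origins and two destinations, all with total 1. Let $\mu=1$ and $D=0$, with cost $0$ on the diagonal and $t$ off it. The optimal off-diagonal entries equal $1/(1+e^t)$. The identity table is feasible and its objective value is within $2e^{-t}$ of optimal, yet it says nothing about the logarithms of these entries. The dual variables are determined by such logarithms. We therefore measure error componentwise.

Throughout, Program P$_\mu$ is assumed feasible. Let $x^*$ be its optimum, and let $B$ be the set of $j$ such that $x_j>0$ for some feasible $x$. For $x$ positive on $B$, put

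$$\operatorname{err}(x)=\max_{j\in B}|\ln(x_j/x_j^*)| .$$

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an evaluation of exp or ln. Algorithms are deterministic and have finitely many built-in constants.

In the proofs we divide the objective by $\mu$ and rename $c_j/\mu+1$ as $c_j$ and $d_j/\mu$ as $d_j$. The $j$-th partial derivative is then $\ln x_j+c_j+d_jx_j$, and the multipliers are divided by $\mu$. We call this the *normalized form*.

A nonzero vector of a subspace $V$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(V)$ is the largest ratio $|g_i/g_j|$ between nonzero entries of an elementary vector $g$, with $\kappa(\{0\})=1$. We write $\kappa(A)=\kappa(\ker A)$. The following facts are in [10, Lemma 2.1, Propositions 3.2 and 3.14, Lemma 3.16].

- Every $z\in V$ is a sum of at most $n$ elementary vectors $g$ with $g_jz_j>0$ whenever $g_j\ne0$. We fix such a sum and call its terms the *pieces* of $z$.
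- $\kappa(V^\perp)=\kappa(V)$. Projecting $V$ onto some coordinates, or requiring some coordinates to vanish, does not increase $\kappa$.
- For a nonzero integer matrix, $\kappa(A)$ is at most the largest absolute value of a subdeterminant.

We are given a number $K\ge\max\{n\kappa(A),10\}$.

**LEMMA 1.** *Let $\kappa(V)\le\kappa(A)$ and $z\in V$.*

*(a) An elementary vector $g$ of $V$ has $|g_j|\ge\|g\|_1/K$ on its support.*

*(b) If every piece of $z$ has a nonzero entry of modulus at most $\Delta$, then $\|z\|_\infty\le K\Delta$.*

*(c) If $\alpha\ge0$ and $\sum_j\alpha_j|g_j|\le\eta\|g\|_1$ for every piece $g$ of $z$, then $\alpha_j\le K\eta$ whenever $z_j\neq0$.*

*Proof.* Part (a) follows from the definition of $\kappa$. In (b), each of the at most $n$ pieces has maximum norm at most $\kappa(A)\Delta$. For (c), apply (a) to a piece with $g_j\ne0$. □

We also use the ellipsoid method [16] in the following form. Let $G$ be convex on a Euclidean ball in an affine subspace of $R^n$, with values and subgradients computable in $O(n^2)$ operations. For $0<\theta\le1/2$, the method takes $O(n^4\log(1/\theta))$ operations to find a point of the ball where $G$ exceeds its minimum over the ball by at most $\theta(\max G-\min G)$.

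## 2. A TANGENT APPROACH

Let $F\subseteq B$, let $N=\{1,\dots,n\}\setminus F$, and let $\xi_j>0$ be given for $j\in F$. Define the strictly increasing functions

$$\varphi_j(t)=\begin{cases}\ln t+c_j+d_jt, & j\in N,\ t>0,\\[2pt] \ln\xi_j+(t-\xi_j)/\xi_j+c_j+d_jt,& j\in F,\ t\in R.\end{cases}$$

Put $r_j=d_j$ for $j\in N$ and $r_j=d_j+1/\xi_j$ for $j\in F$. Let $\Phi_j$ be an antiderivative of $\varphi_j$, extended continuously to $0$ when $j\in N$.

**Program T$(F,\xi)$:**

$$\text{Minimize}\quad\sum_j\Phi_j(x_j)\qquad\text{subject to}\quad Ax=b,\ \ x_N\ge0 .$$

For $F=\emptyset$ this is Program P$_\mu$. Write $V_B=\{z\in\ker A: z_j=0\text{ for }j\notin B\}$.

**LEMMA 2.** *Every feasible point of T$(F,\xi)$ vanishes outside $B$, and every $z\in\ker A$ with $z_N\ge0$ lies in $V_B$. The program has a unique optimum $y$. It is positive on $N\cap B$ and satisfies*

$$\sum_{j\in B}z_j\varphi_j(y_j)=0\qquad\text{for all }z\in V_B. \tag{1}$$

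*Proof.* By averaging, P$_\mu$ has a feasible point $x^\circ$ with support $B$. If $x$ is feasible for T$(F,\xi)$, then $x^\circ+t(x-x^\circ)$ is feasible for P$_\mu$ for small $t>0$. Hence $x$ vanishes outside $B$. Taking $x=x^\circ+z$ gives the second assertion.

The objective is continuous, coercive and strictly convex, so $y$ exists and is unique. If $y_j=0$ for some $j\in N\cap B$, the derivative at $y$ in the direction $x^\circ-y$ is $-\infty$, which is impossible. Thus every direction in $V_B$ is feasible at $y$, and (1) follows. □

In particular, $B$ is the support of $x^*$. Also, there is a multiplier vector $w^*$ such that $a_j^Tw^*$ equals the $j$-th partial derivative of the objective at $x^*$ for all $j\in B$.

The next lemma is a nonlinear form of the uniform bound on weighted projections; see [18].

**LEMMA 3.** *Let $y$ solve T$(F,\xi)$, and let $I\subseteq N\cap B$. For $j\in I$ choose $\xi_j>0$ with $|\ln(y_j/\xi_j)|\le\delta\le1$. Let $\tilde\varphi_j$ and $\tilde y$ be the functions and the optimum of T$(F\cup I,\xi)$. Then, for every $j\in B$,*

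$$|\tilde\varphi_j(y_j)-\varphi_j(y_j)|\le\delta^2,\qquad|\tilde\varphi_j(\tilde y_j)-\tilde\varphi_j(y_j)|\le K\delta^2 .$$

*Proof.* The first difference vanishes outside $I$. On $I$ it equals $e^t-1-t$ with $t=\ln(y_j/\xi_j)$, and this lies in $[0,t^2]$.

Let $\alpha_j=|\tilde\varphi_j(\tilde y_j)-\tilde\varphi_j(y_j)|$, and let $g$ be a piece of $\tilde y-y\in V_B$. Monotonicity and (1), applied to both programs, give

$$\sum_{j\in B}\alpha_j|g_j|=\sum_{j\in B}g_j\bigl(\tilde\varphi_j(\tilde y_j)-\tilde\varphi_j(y_j)\bigr)=\sum_{j\in B}g_j\bigl(\varphi_j(y_j)-\tilde\varphi_j(y_j)\bigr)\le\delta^2\|g\|_1 .$$

Now apply Lemma 1(c). If $\tilde y_j=y_j$, then $\alpha_j=0$. □

A *Newton step* from a point $x$ that is positive on $B$ solves T$(B,x)$. In normalized form, it finds $x^+$, zero outside $B$, and $w^+$ from the linear system

$$Ax^+=b,\qquad \ln x_j+\frac{x_j^+-x_j}{x_j}+c_j+d_jx_j^+=a_j^Tw^+\quad(j\in B). \tag{2}$$

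This takes $O(n^3)$ operations. By Lemma 2 the system is solvable, and it determines $x^+$ and the numbers $a_j^Tw^+$, $j\in B$. The point $x$ need not be feasible.

**THEOREM 1.** *If P$_\mu$ is feasible and $\operatorname{err}(x)\le1/(4K)$, then $x^+$ is positive on $B$. In the original units,*

$$\max\Bigl\{\operatorname{err}(x^+),\ \max_{j\in B}|a_j^T(w^+-w^*)|/\mu\Bigr\}\le2K\operatorname{err}(x)^2 .$$

*Proof.* Apply Lemma 3 with $F=\emptyset$, $I=B$, $\xi=x$ and $\delta=\operatorname{err}(x)$. The slope of $\tilde\varphi_j$ is at least $1/x_j$, so $|x_j^+-x_j^*|\le K\delta^2x_j$. Hence $|x_j^+/x_j^*-1|\le1.1K\delta^2\le0.01$, which gives $\operatorname{err}(x^+)\le2K\delta^2$. In normalized form, $a_j^T(w^+-w^*)=\tilde\varphi_j(x_j^+)-\varphi_j(x_j^*)$. This has modulus at most $(K+1)\delta^2$. □

The theorem also covers Newton's method on the dual of [11], restricted to the columns in $B$. In normalized form, let $x_j=h_j(w)$ solve $\ln x_j+c_j+d_jx_j=a_j^Tw$. Then $\operatorname{err}(x)\le\max_{j\in B}|a_j^T(w-w^*)|$, and eliminating $x^+$ from (2) gives the dual Newton equation at $w$.

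## 3. A GLOBAL ALGORITHM WITH A UNIFORM QUADRATIC RATE

At each stage, $y$ denotes the optimum of the current Program T$(F,\xi)$, and $M=\max_{j\in N}y_j$. The algorithm knows neither $y$ nor $M$.

**Step 1:** Set $F=\emptyset$.

**Step 2:** If $N=\emptyset$, go to Step 4. Otherwise compute the estimate $R$ of Lemma 5. If $R=0$, go to Step 4.

**Step 3:** Compute an index $j\in N$ and a value $\xi_j$ by Lemma 7. Move $j$ to $F$ and return to Step 2.

**Step 4:** Take Newton steps (2) on the index set $F$, starting from $x^{(0)}=\xi$.

Step 2 relies on a subroutine for maximum-mean problems.

**LEMMA 4.** *Let $U\subseteq R^I$ be a subspace with $|I|\le n$ and $\kappa(U)\le\kappa(A)$. Let $q\in R^I$ and*

$$\pi=\max\{q^Tv: v\in U,\ v\ge0,\ \mathbf 1^Tv=1\},$$

*where $\max\emptyset=-\infty$. In $O(n^5\log K)$ operations one can recognize that $\pi=-\infty$ or find a number in $[\pi,\pi+1]$.*

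*Proof.* Assume $I\neq\emptyset$. By linear programming duality, $\pi=\inf\{\max_ju_j:u\in q+U^\perp\}$, and the infimum is attained if it is finite. We proceed in rounds.

Compute $u\in q+U^\perp$ and $t\in R$ minimizing $\|u-t\mathbf 1\|_2$. Let $\sigma$ be the larger of this minimum and $1$. If $\pi$ is finite, then $\pi\ge\min_ju_j\ge t-\sigma$. Put $\tau=\max\{\pi,t-2\sigma\}$.

Among the points $u'\in q+U^\perp$ with $u'\le\tau\mathbf 1$, take one nearest to $u$ in the 1-norm. Each piece $g$ of $u'-u$ has an index with $g_j<0$ and $u_j'=\tau$, since otherwise a small step along $-g$ would give a nearer point. At that index, $|g_j|\le u_j-\tau\le3\sigma$. By Lemma 1(b), $\|u'-u\|_2\le3K^2\sigma$.

Minimize the largest coordinate over the ball of radius $3K^2\sigma$ about $u$ in $q+U^\perp$, to additive accuracy $\eta=\sigma/(2K^2)$. The ellipsoid method does this in $O(n^4\log K)$ operations. It returns $\tilde u$ whose largest coordinate $\tilde t$ satisfies $\pi\le\tilde t\le\tau+\eta$. Hence $\pi=-\infty$ exactly when $\tilde t<t-\sigma$, and in that case we stop. Otherwise $\pi\le\tilde t\le\pi+\eta$. If $\sigma=1$, return $\tilde t$.

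If $\sigma>1$, then $\|\tilde u-\tilde t\mathbf 1\|_2\ge\sigma$. So some $j$ has $\tilde t-\tilde u_j\ge\sigma/\sqrt n>K\eta$. Splitting an optimal vector into pieces shows that $\pi$ is attained at an elementary vector $v$. Its positive entries are at least $1/K$, and

$$\sum_iv_i(\tilde t-\tilde u_i)=\tilde t-\pi\le\eta .$$

Therefore $v_j=0$. We restrict $U$ by this equation and delete $j$ from $I$, which leaves $\pi$ unchanged. There are at most $n$ rounds. □

**LEMMA 5.** *If $N\ne\emptyset$, then $O(n^6\log K)$ operations yield a point $\hat x$ with $A\hat x=b$ and a number $R$ such that*

$$\|\hat x_N\|_\infty\le KM,\qquad\|y-\hat x\|_\infty\le2K^2M\le R\le K^9M .$$

*Proof.* Among the solutions of $Ax=b$, first minimize $\|x_N\|_2$. With $x_N$ so fixed, minimize the quadratic $\sum_{j\in F}\Phi_j(x_j)$. Two linear systems give the result $\hat x$. Put $\beta=\|\hat x_N\|_\infty$, so that $\beta\le\|y_N\|_2\le KM$. Define

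$$p_j=-\varphi_j(\hat x_j)\ \ (j\in F),\qquad p_j=-c_j\ \ (j\in N).$$

By the choice of $\hat x$, we have $p^Tz=0$ whenever $Az=0$ and $z_N=0$. By Lemma 2, every $z\in\ker A$ with $z_N\ge0$ satisfies

$$p^Tz=\sum_{j\in N\cap B}z_j(\ln y_j+r_jy_j)+\sum_{j\in F}z_jr_j(y_j-\hat x_j). \tag{3}$$

A piece $g$ of $y-\hat x$ cannot have $g_N=0$, because the left side of (3) would be zero and the right side positive. Lemma 1(b) now gives $\|y-\hat x\|_\infty\le K(M+\beta)\le2K^2M$.

For each $\rho\in\{r_1,\dots,r_n\}$, define

$$\pi(\rho)=\max\{p^Tz:\ Az=0,\ z_N\ge0,\ \mathbf 1^Tz_N=1,\ z_j=0\text{ if }r_j>\rho\}.$$

Let $\nu(\rho)>0$ solve $\ln\nu+\rho\nu=\pi(\rho)$, and set $\nu(\rho)=0$ if $\pi(\rho)=-\infty$. We claim that

$$\frac{M}{4K^2}\le\max\Bigl\{\beta,\ \max_\rho\nu(\rho)\Bigr\}\le2K^3M. \tag{4}$$

*Upper bound.* Suppose $\pi(\rho)>-\infty$. Pieces that vanish on $N$ contribute nothing to $p^Tz$, so the maximum is attained at an elementary $z$. Then $\|z\|_1\le K$ by Lemma 1(a), and $M>0$ by Lemma 2. From (3),

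$$\pi(\rho)\le\ln M+2K^3\rho M .$$

Thus $\nu(\rho)\le2K^3M$. We already know that $\beta\le KM$.

*Lower bound.* We may assume $M>4K\beta$. Choose $i\in N$ with $y_i=M$. Some piece $g$ of $y-\hat x$ has $g_i\ge M/(2n)$. All its nonzero entries therefore have modulus at least $\gamma=M/(2K)>2\beta$.

A negative entry of $g_N$ would have modulus at most $\hat x_j-y_j\le\beta$, so $g_N\ge0$. On the support of $g$ we have $y_j\ge\gamma-\beta\ge\gamma/2$ for $j\in N$, and $|y_j-\hat x_j|\ge\gamma$ for $j\in F$.

Put $z=g/\mathbf 1^Tg_N$, and let $\rho$ be the largest $r_j$ on its support. The nonzero entries of $z$ have modulus at least $1/K$. Every term of (3) that contains a factor $r_j$ is nonnegative. Keeping one such term with $r_j=\rho$, we get

$$\pi(\rho)\ge\ln\frac\gamma2+\frac{\rho\gamma}{2K}\ge\ln\frac M{4K^2}+\rho\,\frac M{4K^2}.$$

This proves (4).

*Computation.* Fix $\rho$. Let $U$ be the projection of $\{z\in\ker A:z_j=0\text{ if }r_j>\rho\}$ onto $I=\{j\in N:r_j\le\rho\}$. On the former space, $p^Tz$ is a linear function of $z_I$, and linear algebra gives its coefficients. Lemma 4 therefore applies. If $\pi(\rho)=-\infty$, set $\tilde\nu(\rho)=0$. Otherwise we obtain $\tilde\pi\in[\pi(\rho),\pi(\rho)+1]$ and set

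$$\tilde\nu(\rho)=\rho^{-1}\ln(1+\rho e^{\tilde\pi}),$$

to be read as $e^{\tilde\pi}$ when $\rho=0$.

The root of $\ln\nu+\rho\nu=\tilde\pi$ lies between $\nu(\rho)$ and $e\,\nu(\rho)$. Also $t\le\ln(1+te^t)\le2t$ for $t\ge0$. Hence $\nu(\rho)\le\tilde\nu(\rho)\le6\nu(\rho)$. Take

$$R=8K^4\max\{\beta,\max_\rho\tilde\nu(\rho)\}.$$

By (4), $2K^2M\le R\le96K^7M\le K^9M$. Lemma 4 is called at most $n$ times. □

Step 3 requires locating $y$ to within a small fraction of $R$. The costs and curvatures may differ by arbitrarily large factors, so one approximate minimization is not enough. The next lemma does for real data what the local solver of [5] does for rational quadratic programs, by a different method.

**LEMMA 6.** *Let $\psi_j:R\to R$ have all its difference quotients in $[s_j,Qs_j]$, where $s_j>0$ and $Q\ge1$ are known. Suppose that $\psi_j$ and an antiderivative $\Psi_j$ can be evaluated in $O(1)$ operations. Let $A\hat x=b$, and let $J=\prod_jJ_j$ be a closed box that meets $\{Ax=b\}$ and lies within $\infty$-distance $R$ of $\hat x$. Let $y(J)$ minimize $\Psi(x)=\sum_j\Psi_j(x_j)$ over $J\cap\{Ax=b\}$. For $0<\Delta\le R/n$, a point $x$ with*

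$$\|x-y(J)\|_\infty\le2nK\Delta$$

*can be found in $O(n^5\log(KQR/\Delta))$ operations.*

*Proof.* We start with a stability estimate. Let $J$ and $J'$ be boxes that meet $\{Ax=b\}$. If each of $y(J)$ and $y(J')$ lies within $\infty$-distance $\Delta$ of the other box, then

$$\|y(J)-y(J')\|_\infty\le K\Delta. \tag{5}$$

Indeed, suppose that all nonzero entries of some piece $g$ of $y(J')-y(J)$ exceed $\Delta$ in modulus. Then $g$ is a feasible direction at $y(J)$ in $J$, and $-g$ is one at $y(J')$ in $J'$. Hence $g^T\psi(y(J))\ge0\ge g^T\psi(y(J'))$, contrary to strict monotonicity. Lemma 1(b) gives (5).

The algorithm maintains a box $J$ that meets $\{Ax=b\}$, a point $\bar x$ with $A\bar x=b$, and a set $S$ of unfixed indices. For $j\notin S$ we have $J_j=\{\bar x_j\}$. Initially $\bar x=\hat x$ and $S$ contains all indices. Each round will widen $J$ by at most $\Delta$ on each side, place $\bar x$ in $J$, and fix at least one index. Thus $J$ and $\bar x$ stay in the cube of radius $2R$ about $\hat x$. The Euclidean diameter of this cube is at most $L=4nR$.

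*The approximate solve.* Let $P$ be the orthogonal projector onto $V=\{z\in\ker A:z_j=0\text{ for }j\notin S\}$. Put

$$s=\max_{j\in S}s_j,\qquad E=\|P\psi(\bar x)\|_2+QsL,\qquad\Lambda=\frac{6EL}{\Delta^2},\qquad\eta=\frac{E\Delta}{5KQL}.$$

On $\bar x+V$, consider $G(x)=\Psi(x)+\frac\Lambda2\varrho(x)^2$, where $\varrho(x)$ is the Euclidean distance from $x$ to $J$.

Since $\|P\psi(y(J))\|_2\le E$, convexity gives $\Psi(x)\ge\Psi(y(J))-E(\varrho(x)+L)$. Therefore $G(x)\le G(y(J))+EL$ implies

$$3L\varrho(x)^2/\Delta^2\le\varrho(x)+2L,$$

which forces $\varrho(x)\le\Delta$. In particular, the minimizer of $G$ on $\bar x+V$ lies within distance $2L$ of $\bar x$.

The projected gradient $P\nabla G$ is $2\Lambda$-Lipschitz on $\bar x+V$, and its norm at $\bar x$ is at most $2\Lambda L$. So $G$ varies by at most $24\Lambda L^2$ on the ball of radius $2L$ about $\bar x$. The ratio $\eta/(\Lambda L)$ equals $\Delta^3/(30KQL^3)$. Hence $O(n^4\log(KQR/\Delta))$ operations of the ellipsoid method give a point $x$ with $G(x)-\min G\le\eta^2/(4\Lambda)$. This tolerance is at most $EL$, so

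$$\varrho(x)\le\Delta,\qquad\|P\nabla G(x)\|_2\le\eta. \tag{6}$$

*Fixing variables.* Write $\nabla G(x)=\psi(x)+\zeta$, where $\zeta$ is the gradient of the penalty. Let $J'$ be the smallest box that contains $J$ and $x$, and put $y'=y(J')$. If $\zeta_j>0$, then $x_j$ is the upper end of $J_j'$. If $\zeta_j<0$, it is the lower end.

Consequently each piece $g$ of $y'-x$ lies in $V$ and satisfies $\zeta_jg_j\le0$ for all $j$. Optimality of $y'$ gives $g^T\psi(y')\le0$. Combining these facts with (6),

$$\sum_j|g_j|\bigl(s_j|y_j'-x_j|+|\zeta_j|\bigr)\le g^T\bigl(\psi(y')-\psi(x)-\zeta\bigr)\le-g^T\nabla G(x)\le\eta\|g\|_1 .$$

By Lemma 1(c), $s_j|y_j'-x_j|+|\zeta_j|\le K\eta$ whenever $y_j'\ne x_j$.

We fix every $j\in S$ for which $|\zeta_j|>K\eta$ or $s_j\Delta\ge K\eta$. For these indices, $|y_j'-x_j|\le\Delta$. Replace their intervals $J_j'$ by $\{x_j\}$, and take the resulting box and $\bar x=x$ into the next round. Applying (5) once to the widening and once to the fixing shows that $y(J)$ moves by at most $2K\Delta$.

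*Progress.* Suppose that no index is fixed. Then $\|\zeta\|_\infty\le K\eta$ and $s<K\eta/\Delta$. Since $\|x-\bar x\|_2\le L$ and $L/\Delta\ge n$,

$$E\le\|P\psi(x)\|_2+2QsL\le\eta+\sqrt n\,K\eta+\frac{2KQL\eta}\Delta\le\frac{4KQL\eta}{\Delta}=\frac45E .$$

This is impossible because $E>0$.

After at most $n$ rounds, the box consists of the single point $\bar x$. This point is within $2nK\Delta$ of the original minimizer. □

**LEMMA 7.** *Given $\hat x$ and $R>0$ from Lemma 5, $O(n^5\log K)$ operations yield an index $j\in N\cap B$ and a number $\xi_j>0$ with $|\ln(y_j/\xi_j)|\le K^{-2}$.*

*Proof.* Put $\Delta=R/K^{14}$. For $j\in F$, take $\psi_j=\varphi_j$, $s_j=r_j$ and $J_j=[\hat x_j-R,\hat x_j+R]$. For $j\in N$, let $\psi_j$ equal $\varphi_j$ on $[\Delta,R]$ and continue along the tangent lines outside that interval. Take $s_j=r_j+1/R$ and $J_j=[0,R/2]$.

By Lemma 5, the box $J$ contains $y$ and lies within distance $R$ of $\hat x$. Lemma 6 applies with $Q=K^{14}$ and returns a point $x$.

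We compare $y(J)$ with $y$. Both are feasible for T$(F,\xi)$, so their difference lies in $V_B$. Suppose that all nonzero entries of a piece $g$ of $y(J)-y$ exceed $\Delta$ in modulus. For $j\in N$ in the support of $g$, the larger of $y_j$ and $y(J)_j$ then lies in $[\Delta,R]$, where $\psi_j=\varphi_j$. It follows that

$$g_j\bigl(\psi_j(y(J)_j)-\varphi_j(y_j)\bigr)>0$$

on the whole support of $g$. By (1), $g^T\psi(y(J))>0$. But $-g$ is a feasible direction at $y(J)$, which contradicts optimality. Lemma 1(b) therefore gives $\|y(J)-y\|_\infty\le K\Delta$, and

$$\|x-y\|_\infty\le(2n+1)K\Delta\le3K^{-3}M .$$

Choose $j\in N$ with $x_j$ largest, and set $\xi_j=x_j$. Then $\xi_j\ge0.99M$, so $|y_j/\xi_j-1|\le0.31K^{-2}$. In particular $y_j>0$, and hence $j\in B$. The stated bound follows. □

We can now prove the main result.

**THEOREM 2.** *Suppose that Program P$_\mu$ is feasible and that $K\ge\max\{n\kappa(A),10\}$ is given. Steps 1–3 take $O(n^7\log K)$ operations and end with $F$ equal to the support $B$ of $x^*$. Each iterate $(x^{(k)},w^{(k)})$, $k\ge1$, of Step 4 costs $O(n^3)$ operations. The point $x^{(k)}$ is feasible and has support $B$. The errors*

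$$E_k=\max\Bigl\{\operatorname{err}(x^{(k)}),\ \max_{j\in B}|a_j^T(w^{(k)}-w^*)|/\mu\Bigr\}$$

*satisfy*

$$E_{k+1}\le2KE_k^2,\qquad E_k\le\frac{2^{-2^k}}{2K}.$$

*Thus, for $0<\varepsilon\le1/4$, error at most $\varepsilon$ is reached in*

$$O\bigl(n^7\log K+n^3\log\log(1/\varepsilon)\bigr)$$

*operations. The implied constants are absolute.*

*Proof.* Lemma 7 keeps $F$ inside $B$, and Step 3 is executed at most $n$ times. The operation count follows from Lemmas 5 and 7.

On entering Step 4, either $N=\emptyset$ or $R=0$. In the second case $M=0$ by Lemma 5, so $N\cap B=\emptyset$ by Lemma 2. In both cases $F=B$. If $B$ is empty, then $x^*=0$ and there is nothing more to prove.

Initially $y=x^*$. Apply Lemma 3 with $\delta=K^{-2}$ to each execution of Step 3. For an index $i\in B$ that remains in $N$, the function $\varphi_i$ is unchanged, and it increases at least as fast as the logarithm. So $\ln y_i$ changes by at most $K^{-3}$. When an index $j$ is finally moved to $F$, we therefore have

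$$|\ln(\xi_j/x_j^*)|\le K^{-2}+nK^{-3}\le2K^{-2}\le\frac1{4K}.$$

Hence $2K\operatorname{err}(x^{(0)})\le1/2$. The remaining claims follow from Theorem 1 by induction. □

Under the assumptions of [11], $B$ contains every index and $w^*$ is the unique dual optimum. Theorem 2 then gives global convergence with a quadratic rate, as in [11], together with a bound on when that rate begins.

## 4. TRIP DISTRIBUTION AND RELATED MODELS

In a trip distribution problem, the variables are the numbers of trips between $n$ admissible origin–destination pairs, and the constraints prescribe the totals at each origin and each destination. The constraint matrix is totally unimodular, so $\kappa(A)=1$. Dependent rows may be dropped, and we can take $K=\max\{n,10\}$.

**COROLLARY 1.** *For every feasible trip distribution problem with quadratic cost, the zero entries of the optimal table can be identified, and all other entries computed to relative error $\varepsilon\le1/4$, in*

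$$O\bigl(n^7\log(n+1)+n^3\log\log(1/\varepsilon)\bigr)$$

*operations. This holds for all totals, all linear and nonnegative quadratic cost coefficients, and all $\mu>0$.*

Matrix scaling is the case $D=0$, with $c$ given by the negative logarithms of the positive matrix entries. Compared with [7, 15], Corollary 1 controls each entry rather than the row and column sums. It also replaces a factor $\log(1/\varepsilon)$ by an additive term in $\log\log(1/\varepsilon)$. On the other hand, those algorithms do not use exp and ln, and their bounds have lower degree in $n$.

Side constraints are also covered. If $A$ is integral with entries of modulus at most $\alpha\ge1$, Hadamard's inequality gives $\kappa(A)\le(\alpha\sqrt m)^m$. For matrices with entries $0,\pm1$, the bound of Theorem 2 is therefore polynomial in $n$ and $\log\log(1/\varepsilon)$.

Congestion on shared links produces a quadratic cost that is not diagonal. Let $C$ be an $\ell\times n$ matrix that maps trips to link loads.

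**COROLLARY 2.** *Add $\frac12\sum_{l=1}^\ell\lambda_l(Cx)_l^2$, with all $\lambda_l>0$, to the objective of a feasible Program P$_\mu$. The conclusions of Theorem 2 about the support, $\operatorname{err}(x^{(k)})$ and the operation count remain valid, with $n+\ell$ in place of $n$ and*

$$\begin{pmatrix}A&0\\C&-I\end{pmatrix}$$

*in place of $A$. The bound does not depend on the $\lambda_l$.*

*Proof.* Introduce the loads $Cx$ as new variables without sign constraints. Include them in $B$, and place them in $F$ from the start, with $\varphi_l(t)=\lambda_lt/\mu$. Lemmas 2–7 use only two properties of an index already in $F$: its variable is unrestricted in sign, and its function is affine with positive slope. The Newton step keeps these affine functions unchanged, so Lemma 3 again gives Theorem 1 for the original variables. The proof of Theorem 2 then applies as written. □

## 5. LIMITS ON FURTHER IMPROVEMENT

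Some transcendental operation is needed for a bound that is independent of the costs. In normalized form, take $A=(1,-1)$, $b=0$, $D=0$ and $c=(-t,-t)$. Then $x_1^*=e^t$. A bounded number of arithmetic operations and comparisons gives a piecewise rational function of $t$, which cannot stay within a constant factor of $e^t$. HOCHBAUM [13] proved stronger limitations of this kind for algebraic computation. We now show what remains impossible when exp and ln are allowed.

Let $\omega(s)$ be the Lambert function, defined for $s>0$ by $\omega e^\omega=s$. We use two published results.

1. The function $\omega$ is not elementary [2]. In particular, on no interval does it agree with an expression built from $s$ and constants by arithmetic operations, exp and ln.

2. The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of the ordered field of reals with exp [8]. It contains an element $X$ larger than every real number. A series bounded in modulus by a real number differs from its constant coefficient by an infinitesimal. The construction can be carried out over any subfield $k$ of the reals that is closed under exp and ln [9]. This gives a subfield $\mathbb T_k\subseteq\mathbb T$ that contains $k$ and $X$, is closed under exp and ln, and consists of series with coefficients in $k$.

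**LEMMA 8.** *No function $\Gamma(s,H)$, defined for $1<s<2$ and all large $H$ and computed with a bounded number of operations, satisfies $\lim_{H\to\infty}\Gamma(s,H)=\omega(s)$ for every $s$.*

*Proof.* Suppose that $\Gamma$ is such a function. Its computation is a finite decision tree, so $\Gamma$ is definable in the real exponential field and extends to $\mathbb T$.

Fix $s$. Let $k$ be the smallest subfield of the reals that contains $s$ and the constants of the algorithm and is closed under exp and ln. Following the tree on input $(s,X)$ shows that $\Gamma(s,X)\in\mathbb T_k$.

For each real $\epsilon>0$ there is a real $H_0$ such that $|\Gamma(s,H)-\omega(s)|<\epsilon$ for all $H>H_0$. This statement transfers to $\mathbb T$ and applies to $H=X$. Hence $\omega(s)$ is the constant coefficient of $\Gamma(s,X)$, and $\omega(s)\in k$.

So, for each $s$, the number $\omega(s)$ is the value at $s$ of one of countably many expressions. One expression must serve for uncountably many $s$, and one of these $s$ is an accumulation point of the others. Near that point, both the expression and $\omega$ are analytic. They therefore agree on an interval, which contradicts the first result above. □

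**THEOREM 3.** *In the model of Section 1, the following statements hold even for strictly feasible programs with $\mu=1$, and even if a valid $K$ is supplied.*

*(i) No algorithm with a bounded number of operations returns $x$ with $\operatorname{err}(x)\le1$ for all programs with $m=1$ and $n=3$.*

*(ii) For the fixed matrix $A=(1,-1)$, no algorithm with a bounded number of operations returns $x$ with $\operatorname{err}(x)\le\varepsilon$ for all data and all $\varepsilon>0$.*

*Proof.* (i) For $H\ge1$, take in normalized form

$$A=(1,-1,H),\qquad b=0,\qquad c=(-2\ln s,\,0,\,H^2),\qquad(d_1,d_2,d_3)=(2,0,0).$$

The value $K=10H$ is valid. As functions of the multiplier $w$, the variables satisfy

$$\ln x_1+2x_1=w+2\ln s,\qquad x_2=e^{-w},\qquad x_3=e^{Hw-H^2}.$$

The optimal multiplier $w^*$ is the root of the increasing function $x_1-x_2+Hx_3$.

The strictly increasing function $x_1-x_2$ does not depend on $H$. It vanishes at $w=-\ln\omega(s)$, where $x_1=x_2=\omega(s)$. For each fixed $w$, the term $Hx_3$ tends to $0$ as $H\to\infty$. Hence $w^*\to-\ln\omega(s)$.

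If $\operatorname{err}(x)\le1$, then $(\ln x_3+H^2)/H$ is within $1/H$ of $w^*$. The function

$$\Gamma(s,H)=\exp\bigl(-(\ln x_3+H^2)/H\bigr)$$

would then contradict Lemma 8.

(ii) Delete the third variable, so that $x_1^*=\omega(s)$. With $\varepsilon=1/H$, the first component of the output would contradict Lemma 8. □

## 6. CONCLUSION

For a feasible entropy maximization problem with diagonal convex quadratic cost, and with a known bound on the circuit imbalance, the work needed to reach quadratic convergence can be bounded in terms of the constraint matrix alone. From that point on, every nonzero component converges quadratically in relative error, with a constant that is uniform over $b$, $c$, $D$ and $\mu$. Theorem 3 shows that an operation bound for this kind of accuracy must depend on both $A$ and $\varepsilon$. It does not show that the rates $\log K$ and $\log\log(1/\varepsilon)$ are optimal.

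The results count exact real operations. We make no claim about bit complexity or about the iteration count of the curved search itself, and we report no numerical experiments. The exponent 7 comes from nesting three loops around the ellipsoid method, and we have not tried to minimize it.
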